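# Capacity-achieving interferers of small influence cannot be aligned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padakandla and Pradhan showed that coset codes can align the logical OR of two interferers, each communicating at the capacity of its own binary symmetric link. We ask how many interferers can be aligned by *any* codes. At their channel parameters there is no limit for parity. For OR, eight or more interferers at link capacity leave the remaining user exactly the rate of treating interference as noise. The cause is an invariance principle: when all interferers use capacity-achieving codes, those whose influence on the interference function is below a threshold set by the link act as memoryless noise. For unconstrained binary symmetric links of capacity $C$, influence below $C^{1.56}$ suffices, and the principle fails above $C$. When all influences are below the threshold, we determine an exact corner point of the many-to-one interference channel and of the broadcast channel obtained by pooling its inputs.

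## I. Introduction and Preliminaries

Since the work of Körner and Marton [3], algebraic closure has been used to make a function of several sequences cheaper to decode than the sequences themselves. On interference channels (ICs) this is called alignment [4]. Padakandla and Pradhan [1], [2] showed that the function need not be a sum. They identify parity and OR as the additive and non-additive extremes among functions of two bits. By reading OR off a ternary sum, they give a 3-user IC and a 3-user broadcast channel (BC) on which coset codes bring every user to its point-to-point (PTP) capacity, while the known iid schemes do not.

In this article we ask whether the two extremes still behave alike when there are more interferers, each at its PTP capacity. They do not. The quantity that separates them is a user's *influence*, the probability that its symbol matters to the interference.

In Section II we show that users of small influence act as iid noise, however the codebooks are designed. This determines the rate left to the affected user under OR or majority interference from sufficiently many users. It also shows that under any monotone interference function only boundedly many codebooks matter. Section III treats the BC. Proofs are in the appendices.

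The closest earlier converses need a noisy or weak cross link. Cadambe and Jafar [5] prove that treating interference as noise achieves the sum capacity when interference plus noise is a degraded version of the other receivers' outputs. Qu et al. [6] treat small perturbations of interference-free channels. Polyanskiy and Wu [8] find two-user corner points by combining transportation inequalities with the near-iid output statistics of good codes [7]. We borrow their last step. Our cross link, however, may be noiseless. Whenever it has less noise than the direct links, the condition of [5] fails for every non-constant interference function. Each interferer is then masked only by the other codewords, and a converse must show that no joint design of the codebooks defeats this masking.

Three other ideas are borrowed. We tensorize channel comparisons as in [9]. We compare noisy outputs with random restrictions, in the spirit of [10]. We cover a sparse random set by an iid set, in the spirit of the spread lemma [11]. Our hypothesis recalls the invariance principle of [12], but our conclusion is exact at a fixed positive influence.

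Logarithms are binary. We write $h$ for binary entropy, $d(\cdot\|\cdot)$ for binary divergence, $x*v=x(1-v)+(1-x)v$, and
$$\psi(x,v)=h(x*v)-h(v).$$
Bold letters are sequences of length $n$, and $V(A)$ is the restriction of $\mathbf V$ to $A\subseteq[n]$. Sets are identified with their indicator sequences. $D(\mathbf V\|P)$ is the divergence of the law of $\mathbf V$ from the iid law with marginal $P$, and $D(\mathbf V\|P\mid U)$ is its conditional version. A number in place of $P$ denotes a Bernoulli law. We write $\mathbf X_{-j}$ for the inputs of all interferers except $j$. Encoders may use private randomness. Error probabilities and costs are averaged.

## II. Interference channels

### A. An invariance principle

**Example 1.** Let $f:\{0,1\}^K\to\{0,1\}$ be non-constant, and consider the binary IC
$$Y_0=X_0\oplus f(X_1,\dots,X_K)\oplus N_0,\qquad Y_j=X_j\oplus N_j,\quad j\in[K].$$
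The noises are independent. $N_0$ is Bernoulli with parameter $\delta_0\in[0,\frac12)$, and the others have parameter $\delta\in(0,\frac12)$. The Hamming cost per symbol is at most $\tau_0$ for user 0 and $\tau$ for each interferer, where $\tau_0,\tau\in(0,\frac12]$. The PTP capacities are $C_0=\psi(\tau_0,\delta_0)$ and $C=\psi(\tau,\delta)$. Let $R_{\rm IC}$ be the largest $R_0$ for which $(R_0,C,\dots,C)$ is achievable.

Example 1 of [1] is the case $K=2$, $f=\mathrm{OR}$.

Our main tool does not need binary alphabets. Let $P$ be a pmf of full support on a finite set $\mathcal X$ with $|\mathcal X|\ge2$. Let $W$ be a channel from $\mathcal X$ to a finite set, and suppose $\epsilon\in(0,1)$ satisfies
$$D(P'W\|PW)\ge\epsilon\,D(P'\|P)\quad\text{for every pmf }P'.\tag{1}$$
Such an $\epsilon$ exists whenever $P'\mapsto P'W$ is injective, by Pinsker's inequality and the $\chi^2$ bound on divergence.

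For a function $g$ on $\mathcal X^K$, let $\partial_jg$ be the indicator that $g$ is non-constant in $x_j$ when the other arguments are held fixed. The influence of $j$ is $\mathrm{Inf}_j(g)=\mathbb E\,\partial_jg$. Means of such functions are always taken under $P^K$. A *derivative* of $f$ is a function $\partial_{j_m}\cdots\partial_{j_1}f$ with $m\ge1$. Call $\rho>1$ *admissible* for $f$ if
$$\mathrm{Inf}_k(g)\le\rho^\rho\,\mathbb Eg\quad\text{for every derivative }g\text{ and every }k.\tag{2}$$
The solution of $\rho^\rho=1/\min_xP(x)$ is admissible for every $f$, because $\partial_kg=1$ implies that some value of $x_k$ gives $g=1$.

Why should small influence prevent alignment? Given the other codewords, the interference reveals user $j$'s symbols only at the times when $\partial_jf=1$. By (1), a capacity-achieving codeword looks iid on an iid set of times of density $\epsilon$. The difficulty is that our set of times is chosen by the other codewords.

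That set, however, is itself a function of codewords, and its density $\mu=\mathrm{Inf}_j(f)$ is small. We show by induction that it looks iid on a random fraction $1/\rho$ of the times. Such a set can be covered by a nearly iid set of density $\mu^{1/\rho}$, which is enough if $\mu^{1/\rho}<\epsilon$.

For $J\subseteq[K]$, let $f_J(\cdot|x_{J^c})$ be the law of $f$ when the arguments in $J$ are iid with law $P$.

**Theorem 1.** *Assume (1), let $\rho$ be admissible for a function $f$ on $\mathcal X^K$, and suppose*
$$\mathrm{Inf}_j(f)<\epsilon^\rho\quad\text{for all }j\in J.$$
*There is a finite $\lambda$, depending only on $(f,P,\epsilon,\rho)$, with the following property. Let $\mathbf X_1,\dots,\mathbf X_K$ have any length $n$ and any joint law. Let $\mathbf Y_j$ be the output of $W$ on input $\mathbf X_j$, and put $Z(i)=f(X_1(i),\dots,X_K(i))$. Then*
$$\mathbb E\,D\Big(P_{\mathbf Z|\mathbf X_{J^c}}\,\Big\|\,\prod_{i=1}^n f_J(\cdot|X_{J^c}(i))\Big)\le\lambda\Delta,\tag{3}$$
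*where*
$$\Delta=\sum_{j=1}^K\big[D(\mathbf Y_j\|PW)+I(\mathbf X_j;\mathbf X_{-j})\big].$$

For $J=[K]$, the left side of (3) is the divergence of the interference from an iid sequence.

In Example 1, $P$ is Bernoulli$(\tau)$, and independent capacity-achieving codes have $\Delta=o(n)$. Appendix B shows that (1) holds with
$$\epsilon=\min\left\{\frac{d(\delta\|\tau*\delta)}{\log\frac1{1-\tau}},\ \frac{d(1-\delta\|\tau*\delta)}{\log\frac1\tau}\right\}.\tag{4}$$
We use this value for binary symmetric links throughout.

If $\tau=\frac12$, then $\epsilon=C$, and $\rho=1.56$ is admissible for every $f$. So influence below $C^{1.56}$ suffices. The threshold cannot be raised above $C$. To see this, give user $j$ a capacity-achieving code with at most $2^{nC}$ words and make the other inputs iid. Then $\Delta=o(n)$, whereas for $J=\{j\}$ the left side of (3) is
$$n\,\mathrm{Inf}_j(f)-H(\mathbf Z|\mathbf X_{-j})\ge n(\mathrm{Inf}_j(f)-C).$$

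### B. The rate left to user 0

Let $\zeta=\mathbb Ef$. With iid codes, and treating interference as noise, user 0 obtains
$$R_{\rm TIN}=\psi(\tau_0,\zeta*\delta_0)<C_0.$$
Can any other codes do better?

**Proposition 1.** *In Example 1, let $\rho$ be admissible for $f$ and let every influence be below $\epsilon^\rho$. Then $R_{\rm IC}=R_{\rm TIN}$. If in addition $\tau<\frac12$ or $\zeta=\frac12$, there is a finite $\lambda'$, depending on the channel, such that all achievable rates satisfy*
$$R_0\le R_{\rm TIN}+\lambda'\sum_{j=1}^K(C-R_j).$$

Under the latter condition, iid codes therefore achieve the weighted sum capacity whenever the interferers' weights are large enough.

For a numerical instance, take $\tau=\tau_0=\frac12$, $\delta_0=0$ and $\delta=0.11$, so that $C\approx0.5$ and $C^{1.56}>0.33$. The majority of seven bits has influences $5/16$. Hence $R_{\rm IC}=0$. Under the parity of seven bits, a common linear code lets user 0 send a syndrome at rate $1-C$.

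Users of small influence can also be removed when other users have large influence.

**Proposition 2.** *In Example 1, let $\rho$ be admissible for $f$. Replace every interferer of influence below $\epsilon^\rho$ by an iid Bernoulli$(\tau)$ source that carries no message. This leaves $R_{\rm IC}$ unchanged. If $f$ is monotone, at most*
$$\frac{1}{4\tau(1-\tau)\epsilon^{2\rho}}\tag{5}$$
*interferers remain.*

With $\rho^\rho=1/\tau$, the bound (5) depends on neither $f$ nor $K$. A symmetric function has equal influences. Thus $R_{\rm IC}=R_{\rm TIN}$ for every monotone symmetric $f$ once $K$ exceeds (5).

### C. OR and parity

We can now compare the two functions singled out in [1].

**Proposition 3.** *Consider Example 1, and let $\rho^\rho=1/(1-\tau)$.*

*(i) If $f$ is parity and $h(\tau_0*\delta_0)\le h(\tau)-C$, then coset codes achieve $(C_0,C,\dots,C)$ for every $K$.*

*(ii) If $f$ is OR and $\epsilon\rho^{K-1}>1$, then $R_{\rm IC}=R_{\rm TIN}$.*

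*(iii) For OR, let $K^*$ be the largest $K$ for which $(C_0,C,\dots,C)$ is achievable. Fix $\tau$, $\delta_0$ and $\tau_0<\frac12$, and let $\delta\to\frac12$. With $L=\log C/\log(1-\tau)$,*
$$(1-o(1))L\le K^*\le(\rho+o(1))L.$$
*The lower bound is achieved by iid codes.*

Part (i) is the familiar additive scheme [2], [4], included for comparison.

The parameters of [1] are $\tau_0=\frac1{90}$, $\delta_0=0.01$, $\tau=0.15$ and $\delta=0.067$. They give $C_0\approx0.0656$, which user 0 attains against the OR of two interferers [1]. The condition in (i) reads $0.146\le0.249$, so user 0 also attains $C_0$ against the parity of any number of interferers.

On the other hand, $\epsilon>0.41$ and $1.15<\rho<1.16$, so (ii) applies to all $K\ge8$. Against the OR of eight interferers, $R_{\rm IC}\approx0.0068$. We do not settle $3\le K\le7$. By (iii), at this $\tau$ and for very noisy links, structured codes can raise the number of supported OR interferers by at most 16% asymptotically.

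### D. Interference at every receiver

Example 3 of [1] aligns OR interference at three receivers at once. This too has a finite limit.

**Example 2.** Consider $K+1$ users, each with Hamming cost $\tau\in(0,\frac12]$, and outputs
$$Y_j=(X_j\wedge N_{j1})\oplus\Big(\bigvee_{k\ne j}X_k\Big)\oplus N_{j2}.$$
The noises are independent, with $\Pr(N_{j1}=1)=\alpha>0$ and $\Pr(N_{j2}=1)=\delta\in(0,\frac12)$. Let $W$ be the link with the OR term removed, $C_W$ its capacity under the cost constraint, and $P=\mathrm{Bernoulli}(p)$ its optimal input.

**Proposition 4.** *In Example 2, let $\epsilon$ satisfy (1) and let $\rho^\rho=1/(1-p)$. If $\epsilon\rho^{K-1}>1$, then $(C_W,\dots,C_W)$ is not achievable.*

## III. Broadcast channels

Does the conclusion survive when one transmitter controls all the inputs, as in [1, Sec. III]?

**Example 3.** Keep the outputs and cost constraints of Example 1, but let a single encoder choose all $K+1$ input sequences from all $K+1$ messages. Let $R_{\rm BC}$ be the largest $R_0$ for which $(R_0,C,\dots,C)$ is achievable.

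The encoder has two new options. It can correlate the interfering sequences, and it can precode for user 0. At link capacity, the first option creates only $o(n)$ bits of dependence, which Theorem 1 tolerates. The second leads to the Gelfand–Pinsker capacity [14]
$$R_{\rm GP}=\max_{p(u,x|z):\ \mathbb EX\le\tau_0}\big[I(U;X\oplus Z\oplus N_0)-I(U;Z)\big],$$
where $Z$ is Bernoulli$(\zeta)$.

**Proposition 5.** *In Example 3, let $\rho$ be admissible for $f$ and let every influence be below $\epsilon^\rho$. Then $R_{\rm BC}=R_{\rm GP}$.*

At the parameters of [1], this again covers OR for every $K\ge8$. The rate loss of precoding, which coset codes avoid when $K=2$, is then incurred in full by every code.

## Appendix A: Proof of Theorem 1

We write $A\sim a$ for a subset of $[n]$ that contains each index independently with probability $a$, independently of everything else. Put
$$D_a(\mathbf V\|P)=D(V(A)\|P\mid A),\qquad A\sim a.$$
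This is the output divergence of an erasure channel that passes each symbol with probability $a$. It is nondecreasing in $a$. We use repeatedly that further conditioning increases divergence from a fixed law. Constants $c$ depend on neither $n$ nor the laws of the sequences.

**Lemma 1.** *Suppose $D(P'W_1\|PW_1)\le D(P'W_2\|PW_2)$ for all $P'$. Then the outputs $\mathbf U_1,\mathbf U_2$ of these channels on any random input sequence satisfy $D(\mathbf U_1\|PW_1)\le D(\mathbf U_2\|PW_2)$.*

*Proof.* Replace $W_1$ by $W_2$ one coordinate at a time, changing the reference law accordingly. The total divergence is that of the other $n-1$ outputs, plus the conditional divergence of the current output given them. The first term is unchanged. The second does not decrease, by the hypothesis applied to the posterior of the current input. ∎

By (1) and Lemma 1,
$$D_\epsilon(\mathbf X_j\|P)\le D(\mathbf Y_j\|PW).\tag{6}$$
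For a function $g$ on $\mathcal X^K$, let $\mathbf G$ be its coordinatewise value on the inputs. If $g$ is $\{0,1\}$-valued and $a\le\epsilon$, data processing and the chain rule give
$$D_a(\mathbf G\|\mathbb Eg)\le\sum_j\big[D_\epsilon(\mathbf X_j\|P)+I(\mathbf X_j;\mathbf X_{-j})\big]\le\Delta.\tag{7}$$

The next lemma covers a sparse set by a nearly iid one.

**Lemma 2.** *Let $\mu,\theta\in(0,1)$, $a\in(0,1]$ and $B\sim\beta=(\mu^\theta-\mu)/(1-\mu)$. For every random set $S$,*
$$D_a(S\cup B\,\|\,\mu^\theta)\le D_{\theta a}(S\|\mu).$$

*Proof.* By Lemma 1 it suffices to show that
$$F(s)=\theta\,d(s\|\mu)-d(\beta+(1-\beta)s\,\|\,\mu^\theta)$$
is nonnegative on $[0,1]$. We have $F(\mu)=F'(\mu)=F(1)=0$. The sign of $F''(s)$ is that of
$$\theta-\frac{(1-\beta)s}{\beta+(1-\beta)s},$$
which is strictly decreasing. So $F$ is convex on some $[0,s_0]$ and strictly concave on $[s_0,1]$. If $\mu\ge s_0$, then $F(1)<0$, a contradiction. Hence $F\ge0$ on $[0,s_0]$ by convexity, and then on $[s_0,1]$ by concavity. ∎

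Next, a sequence that looks iid on an iid set also looks iid on a slightly sparser, nearly iid set. The set may depend on the sequence.

**Lemma 3.** *Let $0<t<\epsilon$. For every jointly distributed sequence $\mathbf X$ and set $T$,*
$$D(X(T)\|P\mid T)\le D_\epsilon(\mathbf X\|P)+c\,D(T\|t\mid\mathbf X).$$

*Proof.* Let $O(i)=X(i)$ for $i\in T$, and let $O(i)$ be an erasure otherwise. Let $Q_t$ be the output law of an erasure channel with input $P$ and pass probability $t$.

First take $n=1$. Let $q$ be the law of $X$, let $r(x)=\Pr(1\in T\mid X=x)$, and put $\eta=\sum_xq(x)\,d(r(x)\|t)$. The log-sum inequality, applied to the erasure symbol, gives
$$D(O\|Q_t)\le\eta+tD(q\|P)+\sum_xq(x)(r(x)-t)\log\frac{q(x)}{P(x)}.$$
The ratio $u\ln^2u/(u\ln u-u+1)$ is bounded on $[0,1/\min P]$. Hence $\sum_xq\log^2(q/P)\le c_1D(q\|P)$ for some $c_1=c_1(P)$. By the Cauchy–Schwarz and Pinsker inequalities, the last sum above is at most
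$$\sqrt{c_1\eta D(q\|P)}\le(\epsilon-t)D(q\|P)+\frac{c_1\eta}{4(\epsilon-t)}.$$
Therefore
$$D(O\|Q_t)\le\epsilon D(q\|P)+c\eta.\tag{8}$$

For general $n$, define $\tilde{\mathbf O}$ like $\mathbf O$, using a set $A\sim\epsilon$ in place of $T$. Let $e_i$ be the divergence of $(O(1),\dots,O(i),\tilde O(i+1),\dots,\tilde O(n))$ from $Q_t^{i}\times Q_\epsilon^{n-i}$. Let $V_i$ be this vector with its $i$th entry deleted. The chain rule and (8), applied conditionally on $V_i$, give
$$\begin{aligned}e_i-e_{i-1}&=D(O(i)\|Q_t\mid V_i)-\epsilon D(X(i)\|P\mid V_i)\\&\le c\,D(T(i)\|t\mid X(i),V_i)\\&\le c\,D(T(i)\|t\mid\mathbf X,T([i-1])).\end{aligned}$$
The last step uses the independence of $A$. Sum over $i$, noting that $e_0=D_\epsilon(\mathbf X\|P)$ and $e_n\ge D(X(T)\|P\mid T)$. ∎

We now reduce a function to its derivatives. Let $E_a(g,J)$ be the left side of (3) with $g$ in place of $f$, with $\mathbf G$ and the product restricted to $A$, averaged over $A\sim a$. Let $S_j$ be the set of times at which $\partial_jg=1$. It is determined by $\mathbf X_{-j}$.

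**Lemma 4.** *Let $a\in(0,1]$, $\theta\in(0,1)$ and $\mu_j=\mathrm{Inf}_j(g)$. If $\mu_j<1$ and $a\mu_j^\theta<\epsilon$ for all $j\in J$, then*
$$E_a(g,J)\le c\Big(\Delta+\sum_{j\in J}D_{\theta a}(S_j\|\mu_j)\Big).$$

*Proof.* Put $A_i=A\cap[i-1]$. The chain rule over time and data processing give
$$E_a(g,J)\le\sum_{i=1}^nD\big(X_J(i)\|P^J\mid A,\mathbf X_{J^c},G(A_i)\big).$$
For each $j\in J$, the vector $G(A_i)$ is determined by $A$, $\mathbf X_{-j}$ and $X_j(S_j\cap A_i)$. The chain rule over users, followed by further conditioning, therefore gives $E_a(g,J)\le\sum_{j\in J}\Sigma_j$, where
$$\Sigma_j=\sum_{i=1}^nD\big(X_j(i)\|P\mid A,\mathbf X_{-j},X_j(S_j\cap A_i)\big).$$

Fix $j\in J$, and take $B$ as in Lemma 2 with $\mu=\mu_j$. If $\mu_j=0$, then $S_j$ is empty and we take $B$ empty. Choose $\gamma>0$ so that
$$t=1-(1-a\mu_j^\theta)(1-\gamma)<\epsilon.$$
Let $\Gamma\sim\gamma$, and set
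$$T=\big(A\cap(S_j\cup B)\big)\cup\Gamma,\qquad\Omega=(\mathbf X_{-j},A,B,\Gamma).$$
Data processing and Lemma 2 give
$$D(T\|t)\le D_{\theta a}(S_j\|\mu_j).\tag{9}$$

Expand $D(X_j(T)\|P\mid\Omega)$ by the chain rule. Keep only the terms with $i\in\Gamma$, and reduce their conditioning from $X_j(T\cap[i-1])$ to $X_j(S_j\cap A_i)$. The resulting conditional laws do not depend on $(B,\Gamma)$. Hence
$$\gamma\Sigma_j\le D(X_j(T)\|P\mid\Omega).$$

Put $I_j=I(\mathbf X_j;\Omega)=I(\mathbf X_j;\mathbf X_{-j})$. Since $\Omega$ determines $T$,
$$D(X_j(T)\|P\mid\Omega)\le D(X_j(T)\|P\mid T)+I_j,\qquad D(T\|t\mid\mathbf X_j)\le D(T\|t)+I_j.$$
Lemma 3, (6) and (9) now yield
$$\gamma\Sigma_j\le D(\mathbf Y_j\|PW)+(1+c)I_j+c\,D_{\theta a}(S_j\|\mu_j).$$
Summing over $j\in J$ proves the lemma. ∎

*Proof of Theorem 1.* We claim that for every derivative $g$ of $f$ and every $a\in(0,1]$,
$$a\rho\,(\mathbb Eg)^{1/\rho}<\epsilon\quad\Longrightarrow\quad D_a(\mathbf G\|\mathbb Eg)\le c\Delta.\tag{10}$$
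We use induction on the least $m\ge0$ with $a\le\epsilon\rho^m$. The case $m=0$ is (7).

Let $m\ge1$, and put $\mu_k=\mathrm{Inf}_k(g)$. By (2),
$$a\mu_k^{1/\rho}\le a\rho\,(\mathbb Eg)^{1/\rho}<\epsilon.\tag{11}$$
Since $a>\epsilon$, this also gives $\mu_k<1$. Lemma 4, with $J=[K]$ and $\theta=1/\rho$, reduces the claim to bounding $D_{a/\rho}(S_k\|\mu_k)$ by $c\Delta$. But (11) is exactly the hypothesis of (10) for the pair $(\partial_kg,a/\rho)$. The induction hypothesis applies, and (10) follows.

Finally, apply Lemma 4 to $f$ and $J$, with $a=1$ and $\theta=1/\rho$. For $j\in J$ we have $\mathrm{Inf}_j(f)^{1/\rho}<\epsilon$. This is both the hypothesis of Lemma 4 and the hypothesis of (10) for $(\partial_jf,1/\rho)$. Thus $E_1(f,J)\le\lambda\Delta$. ∎

## Appendix B: Proofs for interference channels

We use Marton's inequality [13], [8, Lemma 10] in the following form. A sequence at divergence at most $n\eta$ from a product law can be coupled to a sequence with that law so that they differ in at most $n\sqrt\eta$ places on average. By Jensen's inequality the same holds for conditional divergences. For binary sequences and $\eta\le\frac14$, the difference sequence has entropy at most $nh(\sqrt\eta)$.

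*Proof that (4) satisfies (1).* Let $F(s)=d(s*\delta\|\tau*\delta)-\epsilon\,d(s\|\tau)$. Then $F(\tau)=F'(\tau)=0$, and (4) gives $F(0),F(1)\ge0$. The sign of $F''(s)$ is that of
$$\frac{(1-2\delta)^2s(1-s)}{\delta(1-\delta)+(1-2\delta)^2s(1-s)}-\epsilon.$$
So $F$ is convex on some $[s_0,1-s_0]$ and strictly concave on the two end intervals. If $\tau\le s_0$, then $F(0)<0$. Hence $\tau$ lies in the middle interval, and $F\ge0$ there. Concavity gives $F\ge0$ on the end intervals. ∎

*Proof of Proposition 1.* Achievability is standard random coding. For the converse, put $r_j=\frac1nI(\mathbf X_j;\mathbf Y_j)$ and $p_{ji}=\Pr(X_j(i)=1)$. Direct calculation gives
$$n(C-r_j)=D(\mathbf Y_j\|\tau*\delta)+(1-2\delta)\,h'(\tau*\delta)\sum_i(\tau-p_{ji}).\tag{12}$$
Both terms are nonnegative. Let $\sigma=\sum_{j=1}^K(C-r_j)$. The inputs are independent, so $\Delta\le n\sigma$.

Put $\mathbf V=\mathbf Z\oplus\mathbf N_0$, $\nu=\zeta*\delta_0$, $v_i=\Pr(V(i)=1)$ and $x_i=\Pr(X_0(i)=1)$. Pinsker's inequality and Theorem 1 with $J=[K]$ give
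$$\sum_i(v_i-\nu)^2\le D(\mathbf V\|\nu)\le\lambda n\sigma.\tag{13}$$
We have $I(\mathbf X_0;\mathbf Y_0)\le\sum_ih(x_i*v_i)-H(\mathbf V)$ and
$$H(\mathbf V)=\sum_i\big[h(\nu)+h'(\nu)(v_i-\nu)\big]-D(\mathbf V\|\nu).$$
Bound $h(x_i*v)$ by its tangent at $v=\nu$. With $\chi(x)=(1-2x)h'(x*\nu)-h'(\nu)$, this gives
$$I(\mathbf X_0;\mathbf Y_0)\le\sum_i\big[\psi(x_i,\nu)+\chi(x_i)(v_i-\nu)\big]+\lambda n\sigma.$$

If $\zeta=\frac12$, the sum vanishes and $R_{\rm TIN}=0$. Otherwise $\psi(\cdot,\nu)$ is strongly concave with nonnegative slope at $\tau_0$. The cost constraint then gives
$$\sum_i\psi(x_i,\nu)\le nR_{\rm TIN}-\kappa\sum_i(x_i-\tau_0)^2$$
for some $\kappa>0$. Since $\chi$ is Lipschitz,
$$(\chi(x_i)-\chi(\tau_0))(v_i-\nu)\le\kappa(x_i-\tau_0)^2+c(v_i-\nu)^2.$$
In either case, therefore,
$$I(\mathbf X_0;\mathbf Y_0)\le nR_{\rm TIN}+\chi(\tau_0)\sum_i(v_i-\nu)+cn\sigma.\tag{14}$$
By (13), the middle term is at most $cn\sqrt\sigma$, and it is zero if $\zeta=\frac12$. Fano's inequality gives $\sigma\le\sum_j(C-R_j)+o(1)$ and $nR_0\le I(\mathbf X_0;\mathbf Y_0)+o(n)$. This proves $R_{\rm IC}=R_{\rm TIN}$, and the linear bound when $\zeta=\frac12$.

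Now suppose $\tau<\frac12$. The number $v_i$ is a fixed multilinear polynomial in $(p_{1i},\dots,p_{Ki})$, equal to $\nu$ at $(\tau,\dots,\tau)$. Taylor expansion gives
$$\Big|\sum_i(v_i-\nu)\Big|\le c\sum_j\Big[\sum_i(\tau-p_{ji})+\sum_i(p_{ji}-\tau)^2\Big].$$
The right side is at most a constant times $n\sigma$, by (12), Pinsker's inequality and $h'(\tau*\delta)>0$. Substituting in (14) completes the proof. ∎

*Proof of Proposition 2.* The capacity region of a memoryless IC is the closure of the rates $R_j\le\frac1nI(\mathbf X_j;\mathbf Y_j)$, over all $n$ and all independent inputs meeting the costs [15]. Let $J$ be the set of replaced users. Giving them iid inputs in this formula yields $r_j=C$. So the original $R_{\rm IC}$ is at least the new one.

Conversely, take inputs for the original channel with $\sigma\to0$. Let $\tilde{\mathbf Z}$ and $\tilde{\mathbf Y}_0$ be the interference and output in the new channel, with the other inputs unchanged. By (12), Theorem 1 and Marton's inequality given $\mathbf X_{J^c}$, we can couple $\mathbf Z$ and $\tilde{\mathbf Z}$ so that $\frac1nH(\mathbf Z\oplus\tilde{\mathbf Z})\to0$. Take this coupling independent of $(\mathbf X_0,\mathbf N_0)$. Then
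$$I(\mathbf X_0;\mathbf Y_0)\le I(\mathbf X_0;\tilde{\mathbf Y}_0)+H(\mathbf Z\oplus\tilde{\mathbf Z}),\tag{15}$$
which gives the reverse inequality.

For monotone $f$, $\mathrm{Cov}(f,x_j)=\tau(1-\tau)\mathrm{Inf}_j(f)$. Bessel's inequality gives $\tau(1-\tau)\sum_j\mathrm{Inf}_j(f)^2\le\mathrm{Var}f\le\frac14$, and (5) follows. ∎

*Proof of Proposition 3.* (i) Fix a small $\eta>0$ and draw a uniform parity-check matrix with $\lceil n(h(\tau)-C+\eta)\rceil$ rows. By linear Slepian–Wolf coding, an iid Bernoulli$(\tau)$ word is recoverable with high probability from its syndrome and its output on the direct link.

Partition the words into cells by weight and syndrome. The word is uniform within its cell. Weights in $[n\tau-n^{2/3},n\tau]$ have probability bounded away from zero. Among these, cells with fewer than $2^{n(C-2\eta)}$ words have vanishing total probability. So, with high probability over the matrix, some cell is a reliable code of rate at least $C-2\eta$ that meets the cost. Give this code to every interferer.

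The parity of their codewords has a known syndrome, so receiver 0 learns the syndrome of $\mathbf X_0\oplus\mathbf N_0$. Draw user 0's codebook iid Bernoulli$(\tau_0-\eta)$. This sum is then iid with entropy per symbol at most $h(\tau)-C$, and is recoverable from its syndrome. Receiver 0 now decodes without interference. Let $\eta\to0$.

(ii) Every nonzero derivative of OR is the indicator that a given set of arguments vanishes. A further derivative either kills it or multiplies its mean by $1/(1-\tau)$. Thus $\rho$ is admissible. Each influence equals $(1-\tau)^{K-1}=\rho^{-\rho(K-1)}$, which is below $\epsilon^\rho$ exactly when $\epsilon\rho^{K-1}>1$. Apply Proposition 1.

(iii) Both $C$ and $\epsilon$ have order $(1-2\delta)^2$. By (ii),
$$K^*\le1+\frac{\log(1/\epsilon)}{\log\rho}=(\rho+o(1))L.$$
For the lower bound, use iid codes, and let receiver 0 first decode all interferers while treating its own signal as noise. By symmetry and submodularity, the binding multiple access constraint is
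$$KC<\psi\big((1-\tau)^K,\tau_0*\delta_0\big).$$
For fixed $\eta\in(0,1)$ and $K=\lfloor(1-\eta)L\rfloor$, the right side has order $C^{1-\eta}$. The constraint therefore holds for small $C$. ∎

*Proof of Proposition 4.* Index the users by $0,\dots,K$, and let $\mathbf Y'_j$ be the output with the OR term removed. The Kuhn–Tucker conditions for $P$ give
$$I(\mathbf X_j;\mathbf Y_j)\le I(\mathbf X_j;\mathbf Y'_j)\le nC_W-D(\mathbf Y'_j\|PW).$$
If all rates tend to $C_W$, then $\Delta=o(n)$. As in Proposition 3(ii), Theorem 1 applies to the OR seen by receiver 0. Marton's inequality and (15) let us replace this OR by iid Bernoulli$(\zeta)$ noise, where $\zeta=1-(1-p)^K\in(0,1)$. Adding such noise contracts mutual information by a factor of at most $(1-2\zeta)^2$ [16]. Hence $R_0\le(1-2\zeta)^2C_W<C_W$, a contradiction. ∎

## Appendix C: Proof of Proposition 5

Consider reliable codes whose rates $R_1,\dots,R_K$ tend to $C$, with messages $M_0,\dots,M_K$. Fano's inequality and (12) give $D(\mathbf Y_j\|\tau*\delta)=o(n)$. Since $H(\mathbf Y_j)\le nh(\tau*\delta)$, Fano's inequality also gives $H(\mathbf Y_j|M_j)\le nh(\delta)+o(n)$.

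Mrs. Gerber's lemma [17] states that
$$H(\mathbf Y_j|M_j)\ge nh\Big(\delta*h^{-1}\big(\tfrac1nH(\mathbf X_j|M_j)\big)\Big).$$
Hence $H(\mathbf X_j|M_j)=o(n)$ for $j\in[K]$. The messages are independent, so $I(\mathbf X_j;\mathbf X_{-j})$ and $I(M_0;\mathbf Z)$ are both at most $\sum_{k=1}^KH(\mathbf X_k|M_k)=o(n)$. Theorem 1 now gives
$$D(\mathbf Z\|\zeta\mid M_0)=D(\mathbf Z\|\zeta)+I(M_0;\mathbf Z)=o(n).$$

By Marton's inequality there is an iid Bernoulli$(\zeta)$ sequence $\tilde{\mathbf Z}$, independent of $M_0$, at expected distance $o(n)$ from $\mathbf Z$. Generate it from $(M_0,\mathbf Z)$, independently of the channel noise, and set
$$\tilde{\mathbf X}_0=\mathbf X_0\oplus\mathbf Z\oplus\tilde{\mathbf Z}.\tag{16}$$
Then $\mathbf Y_0=\tilde{\mathbf X}_0\oplus\tilde{\mathbf Z}\oplus\mathbf N_0$. The law of $\tilde{\mathbf X}_0$ given $(M_0,\tilde{\mathbf Z})$ is a randomized Gelfand–Pinsker encoder. It has cost at most $\tau_0+o(1)$ and the same error probability for $M_0$. The Gelfand–Pinsker capacity is concave in the cost, hence continuous at $\tau_0>0$. Thus $R_{\rm BC}\le R_{\rm GP}$.

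For achievability, give the interferers any separate capacity-achieving codes. Theorem 1 and Marton's inequality let the encoder generate from $\mathbf Z$ an iid sequence $\tilde{\mathbf Z}$ at expected distance $o(n)$. It chooses $\tilde{\mathbf X}_0$ using a Gelfand–Pinsker code of cost $\tau_0-\eta$ for the state $\tilde{\mathbf Z}$, and sends the $\mathbf X_0$ determined by (16). The cost constraint holds for large $n$. Letting $\eta\to0$ gives $R_{\rm BC}\ge R_{\rm GP}$. ∎

## References

[1] A. Padakandla and S. S. Pradhan, "Coset codes for communicating over non-additive channels," arXiv:1502.04367.

[2] A. Padakandla, A. G. Sahebi, and S. S. Pradhan, "An achievable rate region for the 3-user interference channel based on coset codes," arXiv:1403.4583.

[3] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," arXiv:0809.3554.

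[5] V. R. Cadambe and S. A. Jafar, "Interference alignment and a noisy interference regime for many-to-one interference channels," arXiv:0912.3029.

[6] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489.

[7] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[8] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[9] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[10] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

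[12] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[14] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[15] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Inf. Theory*, 1971.

[16] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[17] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
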